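\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{On the Guaranteed Rate of CHOKe against Colluding Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
CHOKe protects responsive traffic with one FIFO queue and no flow state. Its known bounds concern a single unresponsive flow, either in equilibrium or just after one change of rate. This paper determines what CHOKe guarantees when $k$ flows collude and vary their rates at will. We analyze the packet-level queue, with equal-size packets and no assumption on TCP. Each rule in a class that includes CHOKe with $m$ drop candidates has a threshold $h$. If $kh<1$, then with high probability the admitted packets of all other flows leave no later than on a private link of any rate below $C/\Gamma$, up to a latency logarithmic in the number of arrivals. Here $C$ is the link capacity, $\Gamma=1+ka+\binom k2a^2$ and $a=h/(1-kh)$. A relay attack shows that, without RED drops or peak-rate limits, no rate above $C/\Gamma$ can be guaranteed, and none at all if $kh\ge1$. Thus, for large $m$, CHOKe withstands about $1.76m$ flows. We then prove that comparing the $m$ candidates with one another withstands every $k<(m-1)^2$. This is asymptotically within a factor of two of the best possible for schemes that learn about flows only by equality tests among the arriving packet and $m$ buffered ones.
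\end{abstract}

\section{Introduction}

\subsection{Overview on Flow Protection}

A router can protect well-behaved traffic by scheduling or by dropping. Fair queueing~\cite{wfq} keeps state for each flow and in return makes a strong promise: whatever the other sources do, a flow is served almost as if it had a private link. The guaranteed-rate and latency-rate models~\cite{gr,lr} make this promise precise.

Queue management schemes such as RED~\cite{red} share one FIFO queue among all flows and are much cheaper. The protection they give is usually assessed in equilibrium or by simulation. A hostile sender, however, need not keep a constant rate, and it can open several flows. This leads to our question: \textbf{What rate can a stateless queue guarantee to the remaining traffic when $k$ flows act together against it?}

\subsection{CHOKe}

CHOKe~\cite{choke} compares each arrival with a random buffered packet and discards both if they belong to one flow. To handle several unresponsive flows, the same paper proposes drawing $m$ candidates. Geometric CHOKe (gCHOKe)~\cite{gchoke} instead draws again after every match. The closest analytical results are the following.
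\begin{itemize}
\item \emph{Steady state}: A single constant-rate UDP flow obtains at most $1/(e+1)=26.9\%$ of the link under CHOKe~\cite{wtl,twl}, and about $20.5\%$ under gCHOKe with unlimited trials~\cite{gchoke}.
\item \emph{One change of rate}: Eshete and Jiang~\cite{transient} showed that the UDP utilization can briefly exceed $70\%$. Their model follows one flow for one queueing delay and holds the backlog fixed.
\end{itemize}
These are fluid results. They do not bound the damage that several coordinated flows can do over many queueing delays.

\subsection{Contribution of This Paper}

We work directly with the random packet-level queue. The sources may observe the buffer and react to it.

First, we find the exact guaranteed rate of every rule in a class that contains CHOKe with $m$ candidates and gCHOKe with a bounded number of trials. Such a rule has a threshold $h$, the buffer share at which an arrival removes on average as many packets as it adds. For $kh<1$, put
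\begin{equation}\label{eq:gamma}
\Gamma=1+ka+\binom k2a^2,\qquad a=\frac{h}{1-kh}.
\end{equation}
Every rate below $C/\Gamma$ is guaranteed, with high probability and logarithmic latency, to the aggregate of admitted packets outside the coalition (Theorem~\ref{thm:upper}). In the absence of RED drops and peak-rate limits, no rate above $C/\Gamma$ is guaranteed, and no positive rate is guaranteed if $kh\ge1$ (Theorem~\ref{thm:lower}). The quadratic term in \eqref{eq:gamma} comes from a transient effect that needs at least two flows: they can keep one another's buffer shares low after all other traffic has left.

Second, we determine up to constant factors how many flows can be withstood by schemes that identify flows through equality tests. With $m$ candidates per arrival, a simple stateless rule withstands every $k<(m-1)^2$ (Theorem~\ref{thm:pair}), whereas CHOKe withstands about $1.76m$. Conversely, no scheme making at most $\kappa$ tests per arrival withstands $k\ge4\kappa$ flows, even with unlimited memory (Theorem~\ref{thm:converse} and Corollary~\ref{cor:res}).

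\subsection{Structure of Paper}

Sec.~\ref{sec:model} gives the model, and Sec.~\ref{sec:motivation} explains the attack through examples. Sec.~\ref{sec:analysis} derives the guaranteed rate. Sec.~\ref{sec:limits} treats other schemes. Sec.~\ref{sec:eval} gives numerical values and Sec.~\ref{sec:conclusion} concludes. Proofs omitted from the text are in the Appendix.

\section{System Model and Notation}\label{sec:model}

Packets have equal size and enter an initially empty FIFO buffer. At times $1/C,2/C,\dots$ the link transmits and removes the head packet, if there is one. An \emph{event} is an arrival or a transmission. Events are numbered $1,2,\dots$, with simultaneous events put in some order. The letters $s,t,u,v,c,e$ denote event numbers from now on.

The time and flow of the next arrival may depend on the entire past, including the buffer contents, but not on future random draws of the router. Every bounded time interval contains finitely many arrivals. A \emph{coalition} is a set of $k$ flows, unknown to the router. All other packets are \emph{protected}. A \emph{mouse} is a packet that is the only one of its flow. Table~\ref{tab:notation} lists the notation.

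\begin{table}[h]\centering
\caption{Notation}\label{tab:notation}
\begin{tabular}{|l l|}\hline
Symbol & Description\\ \hline
$T(u)$ & time of event $u$\\
$b(u)$ & backlog after event $u$, with $b(0)=0$\\
$D(s,t)$ & packets transmitted in events $(s,t]$\\
$A(s,t)$ & protected packets admitted in events $(s,t]$\\
$z_i(s,u)$ & flow $i$ packets that arrived after event $s$\\
 & and are in the buffer after event $u$\\
$N_i(s,u)$ & $z_i(s,u)$ plus the flow $i$ packets that arrived\\
 & after event $s$ and were transmitted by event $u$\\ \hline
\end{tabular}
\end{table}

\begin{definition}\label{def:rule}
A \emph{matching rule} has an integer $M$ and two continuous functions on $[0,1]$: a nonincreasing $p$ with $p(0)=1$ and $p(1)=0$, and a nondecreasing $q\ge1$. Suppose that an arrival of flow $i$ finds $b$ packets, a fraction $x$ of them from flow $i$. Then, conditionally on the past,
\begin{enumerate}
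\item at most $M$ buffered packets are removed, all from flow $i$;
\item each buffered packet of flow $i$ is removed with probability $(q(x)+o(1))/b$;
\item the arrival survives with probability $p(x)+o(1)$, and surely if $x=0$.
\end{enumerate}
The $o(1)$ terms vanish uniformly as $b\to\infty$. The \emph{threshold} $h\in(0,1)$ is the unique zero of the strictly decreasing function
\[
f(x)=p(x)-xq(x).
\]
\end{definition}

In \emph{$m$-CHOKe}, $m$ candidates are drawn uniformly. Those that match the arrival are dropped, and the arrival is dropped if any of them matches. Thus $p(x)=(1-x)^m$ and $q(x)=m$. For gCHOKe with at most $m$ trials, $p(x)=1-x$ and $q(x)=1+x+\dots+x^{m-1}$.

Matching may be switched off when the backlog is below a constant $b_{\min}$. An arrival that survives matching may still be refused by an arbitrary \emph{ambient} policy, such as RED or buffer overflow. Packets discarded before matching are not counted as arrivals.

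{\bf Remark:} CHOKe starts matching when RED's average backlog exceeds $\min_{th}$. The backlog grows by at most one between arrivals, so it exceeds an average with weight $\varphi$ by less than $1/\varphi$. The model therefore covers this mechanism, with $b_{\min}=\min_{th}+1/\varphi$.

The next definition is a probabilistic form of the guaranteed-rate model of~\cite{gr}. Let $\alpha_j$ be the arrival time of the $j$th admitted protected packet. On a private link of rate $R$, this packet would finish at
\[
F_j=\max(F_{j-1},\alpha_j)+1/R,\qquad F_0=0.
\]

\begin{definition}\label{def:gr}
A scheme \emph{guarantees rate $R$ against $k$ flows} if there is a constant $c_0$ with the following property. For every $\delta\in(0,1)$, coalition, behavior of the sources and ambient policy, with probability at least $1-\delta$, every admitted protected packet leaves the buffer by time
\[
F_j+c_0\ln(2n/\delta).
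\]
Here $n$ counts all arrivals up to and including that packet.
\end{definition}

A packet leaves either by transmission or by matching. Under a matching rule, only its own flow can cause the latter, and a mouse is never dropped by matching.

\section{Motivation and Background}\label{sec:motivation}

\subsection{Motivating Examples}

Take $2$-CHOKe, for which $h=2-\sqrt3\approx0.268$. A long burst replaces a flow's buffered packets by one block at the tail. The size of that block is about
\[
\lambda=\frac{h}{1-h}\approx0.366
\]
times the rest of the backlog. Lemma~\ref{lem:burst} makes this precise.

\emph{Example 1:} Let $B$ protected packets arrive, and let two flows send alternate bursts. Their blocks grow to $0.577B$ each. Once the protected packets and the first block have been transmitted, the first flow is absent from the buffer. It can now add a block of size $\lambda\cdot0.577B=0.211B$. The second flow later adds $0.077B$, and so on. The link transmits $2.488B$ packets in all.

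\emph{Example 2:} With three flows, the initial blocks have size $1.366B$. Each flow again refills as soon as its own block has left. This \emph{relay} adds blocks of sizes $B$, $0.866B$, $0.683B,\dots$, and the link transmits $10.696B$ packets in all.

\subsection{Observation and Objective}

Since no flow can grow beyond the share $h$, one might expect the protected traffic to keep a fraction $1-kh$ of the link. That would be $46.4\%$ and $19.6\%$ in the two examples. It actually receives $40.2\%$ and $9.3\%$. A flow's share can rise above $h$ because other packets leave, and its packets then shelter those of its partners.

A coalition has many other options. A flow can refill only partly, move its packets to the tail so that they shelter others for longer, or react to new protected arrivals. Our objective is to prove that no combination of these improves on the relay.

\subsection{Background on Steady State Models}

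The function $f$ comes from the packet balance used in~\cite{wtl,gchoke,transient}. In equilibrium without ambient drops, a flow with arrival rate $x_i$ and buffer share $h_i$ has throughput $x_if(h_i)$. For plain CHOKe, $f(x)=1-2x$. We keep this balance, but apply it to the packets that arrived after any given event.

\section{Modeling the Queue under Collusion}\label{sec:analysis}

\subsection{Drift Argument}

Fix $g\in(h,1)$. For $s\le v$, let $c_i(s,v)$ be the last $e\in[s,v]$ with $z_i(s,e)\le g\,b(e)$. It exists because $z_i(s,s)=0$. After this event, the packets counted by $z_i$ are removed faster than they are added. The following lemma is the only probabilistic input to the guarantee. Its proof uses the standard exponential supermartingale method~\cite{hajek}.

\begin{lemma}\label{lem:drift}
There are constants $b_1\ge1$ and $\theta>0$ such that the following holds with probability at least $1-\delta$. For all flows $i$ and all $s\le v$ with $b(e)\ge b_1$ on $[s,v]$,
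\begin{equation}\label{eq:star}
N_i(s,v)\le N_i\big(s,c_i(s,v)\big)+\ell,
\end{equation}
where $\ell=1+\theta^{-1}\ln(2n^3/\delta)$ and $n$ counts the arrivals up to event $v$.
\end{lemma}

Now assume $kg<1$. Define weights by $w_j=1/(1-kg)$ for $j\le0$ and
\begin{equation}\label{eq:w}
w_j=g\,(w_j+w_{j-1}+\dots+w_{j-k+1}),\qquad j\ge1.
\end{equation}
Write $\Gamma(g)$ for \eqref{eq:gamma} with $g$ in place of $h$.

\begin{lemma}\label{lem:w}
For any $g\in(0,1/k)$, the weights are nonnegative and nonincreasing, and
\[
g\Big(kw_0+\sum_{j\ge1}w_j\Big)=\Gamma(g)-1.
\]
\end{lemma}

\subsection{Checkpoint Model}\label{sec:check}

This subsection is deterministic. Fix a coalition and events $s\le t$ such that $b(u)\ge\beta\ge b_1$ on $[s,t]$. Assume that \eqref{eq:star} holds on all subintervals of $[s,t]$ with a common $\ell$.

Call a packet a \emph{seed} if it is in the buffer after event $s$, or if it is a protected packet admitted in $(s,t]$. There are
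\[
S=b(s)+A(s,t)
\]
seeds. Abbreviate $z_i(u)=z_i(s,u)$ and $N_i(u)=N_i(s,u)$. Then $b(u)$ is the number of buffered seeds plus the sum of $z_i(u)$ over the coalition.

Let $H(u)+1$ be the event at which the head packet after event $u$ arrived. By FIFO, $H$ is nondecreasing and $H(u)<u$. Every packet buffered after event $u$ arrived after $H(u)$. Every packet transmitted by event $u$ arrived no later than $H(u)$.

We select the \emph{checkpoints} of a coalition flow $i$ backwards in time. The first one selected is $c_i(s,t)$. After selecting $c$, we select $c_i(s,H(c))$ if $H(c)\ge s$, and stop otherwise. Checkpoints of different flows may coincide and are counted with multiplicity. The construction has three properties:
\begin{enumerate}
\item[(P1)] $z_i(c)\le g\,b(c)$ at each checkpoint $c$ of flow $i$.
\item[(P2)] No packet is in the buffer at two checkpoints of the same flow.
\item[(P3)] Each flow has at most one checkpoint in $(H(u),u]$.
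\end{enumerate}
The first holds by definition. For the other two, note that checkpoints $c'<c$ of one flow satisfy $c'\le H(c)$, and that $H(c)\le H(u)$ if $c\le u$.

\begin{lemma}\label{lem:account}
For each coalition flow $i$,
\[
N_i(t)\le\sum_c\big(g\,b(c)+\ell\big),
\]
where the sum is over the checkpoints of flow $i$.
\end{lemma}

\begin{proof}
Let $v\in[s,t]$ and $c=c_i(s,v)$. The packets counted in $N_i(c)$ but not in $z_i(c)$ have been transmitted, so they arrived in $(s,H(c)]$. There are none if $H(c)<s$. Otherwise, as they were never dropped, they are all counted in $N_i(H(c))$. By \eqref{eq:star},
\[
N_i(v)\le g\,b(c)+\ell+N_i(H(c)),
\]
with the last term omitted if $H(c)<s$. Iterate, starting from $v=t$.
\end{proof}

It remains to bound the backlog at the checkpoints. The key step is to measure how long ago a seed left by counting checkpoints instead of time. For a seed $\omega$, let $\nu_\omega(u)$ be the number of checkpoints $c\le u$, of all coalition flows, such that $\omega$ has left the buffer by event $c$. Put
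\[
W(u)=\sum_{\omega\text{ admitted by event }u}w_{\nu_\omega(u)}.
\]

\begin{lemma}\label{lem:envelope}
For every $u\in[s,t]$, $\ b(u)\le W(u)+kw_0\ell$.
\end{lemma}

\begin{proof}
Let $\Delta$ be the maximum of $b-W$ on $[s,t]$, attained at $u$. Put $s'=\max(s,H(u))$, and put $v_i=c_i(s',u)$ for each coalition flow $i$.

All buffered packets arrived after $H(u)$, so $z_i(u)=z_i(s',u)$. The transmitted part of $N_i(s',\cdot)$ is nondecreasing. Hence \eqref{eq:star} gives
\begin{equation}\label{eq:z}
z_i(u)\le z_i(s',v_i)+\ell\le g\,b(v_i)+\ell .
\end{equation}
For $e\in(v_i,u]$ we have $z_i(e)\ge z_i(s',e)>g\,b(e)$. By (P1), flow $i$ has no checkpoint in $(v_i,u]$.

Number the coalition flows so that $v_1\ge\dots\ge v_k$. Then $(v_i,u]$ contains no checkpoint of flows $i,\dots,k$. It lies in $(H(u),u]$, so by (P3) it contains at most $i-1$ checkpoints in all. Therefore $\nu_\omega(v_i)\ge\nu_\omega(u)-i+1$ for every seed. By Lemma~\ref{lem:w},
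\[
b(v_i)\le W(v_i)+\Delta\le\sum_\omega w_{\nu_\omega(u)-i+1}+\Delta,
\]
where the sum is over the seeds admitted by event $u$.

Let $I_\omega$ indicate that $\omega$ is in the buffer after event $u$. Summing \eqref{eq:z} over $i$ and adding the buffered seeds,
\[
b(u)\le\sum_\omega\Big[I_\omega+g\sum_{i=1}^kw_{\nu_\omega(u)-i+1}\Big]+kg\Delta+k\ell .
\]
If $\nu_\omega(u)=0$, the bracket is at most $1+kgw_0=w_0$. Otherwise $I_\omega=0$, and the bracket equals $w_{\nu_\omega(u)}$ by \eqref{eq:w}. Thus $\Delta\le kg\Delta+k\ell$, which gives $\Delta\le kw_0\ell$.
\end{proof}

\subsection{Analysis on the Guaranteed Rate}

\begin{theorem}\label{thm:upper}
Consider a matching rule with $kh<1$, and let $\epsilon>0$. There is a constant $c_1$, depending only on the rule, $b_{\min}$, $k$ and $\epsilon$, with the following property. For any $\delta\in(0,1)$, sources and ambient policy, with probability at least $1-\delta$, statements (a)--(c) hold simultaneously for all coalitions of $k$ flows and all events $t\ge1$. In them, $R=C/(\Gamma+\epsilon)$ and $\beta=c_1\ln(2n/\delta)$, where $n$ counts the arrivals up to event $t$.
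\begin{enumerate}
\item[(a)] If $s\le t$ and $b(u)\ge\beta$ for all $u\in[s,t]$, then
\[
D(s,t)+b(t)\le(\Gamma+\epsilon)\big(b(s)+A(s,t)\big).
\]
\item[(b)] A protected packet admitted at event $t$ leaves by time $F+(\beta+2)/R$, where $F$ is its finishing time on a private link of rate $R$.
\item[(c)] If $A(s,t)\le\sigma+R\,(T(t)-T(s))$ for all $1\le s\le t$, then $b(t)\le(\Gamma+\epsilon)(\sigma+\beta+2)$.
\end{enumerate}
In particular, the rule guarantees every rate below $C/\Gamma$ against $k$ flows.
\end{theorem}

\begin{proof}
(a) Choose $g\in(h,1/k)$ with $\Gamma(g)<\Gamma+\epsilon$, and work on the event of Lemma~\ref{lem:drift}. Take $c_1$ large enough that $\beta\ge b_1$. Let $J$ be the total number of checkpoints and let $X=\sum_cb(c)$ be the sum over all of them. Then $J\le X/\beta$.

Consider the contribution of one seed to $\sum_cW(c)$. By (P2), at most $k$ checkpoints find it in the buffer, and each of these contributes $w_0$. The $j$th checkpoint by which it has left contributes at most $w_j$. Lemmas~\ref{lem:w} and~\ref{lem:envelope} therefore give
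\[
X\le\frac{\Gamma(g)-1}{g}\,S+\frac{kw_0\ell}{\beta}\,X.
\]
By Lemma~\ref{lem:account}, $\sum_iN_i(t)\le(g+\ell/\beta)X$. Every packet counted in $D(s,t)+b(t)$ is a seed or is counted in some $N_i(t)$. So, provided $kw_0\ell<\beta$,
\[
D(s,t)+b(t)\le S+\big(\Gamma(g)-1\big)\frac{1+\ell/(g\beta)}{1-kw_0\ell/\beta}\,S.
\]
Since $\ell/\beta\le(1/\ln2+3/\theta)/c_1$, a large enough $c_1$ proves (a).

(b), (c) A packet in the buffer after event $t$ leaves by time $T(t)+b(t)/C$. Both claims are thus immediate if $b(t)<\beta$. Otherwise take the least $s$ such that $b\ge\beta$ on $[s,t]$. Then $b(s)<\beta+1$. The link is busy throughout, so $D(s,t)\ge C(T(t)-T(s))-1$. By (a),
\[
T(t)+\frac{b(t)}C\le T(s)+\frac{A(s,t)+\beta+2}{R}.
\]
This gives (c). It also gives (b), because $F\ge T(s)+A(s,t)/R$.
\end{proof}

{\bf Remark:} Part (c) tells how large a buffer suffices. If the protected traffic fits a token bucket $(\sigma,R)$, then with high probability no coalition of $k$ flows can overflow a buffer larger than the bound in (c).

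We now turn to the attack. A \emph{burst} is a batch of $\lceil B\ln B\rceil$ arrivals of one flow at one instant. Recall that $\lambda=h/(1-h)$.

\begin{lemma}\label{lem:burst}
Assume there are no ambient drops, and fix $y>0$. Suppose the buffer holds $O(B)$ packets of flow $i$ and $yB+o(B)$ other packets. After a burst of flow $i$, it holds $\lambda yB+o(B)$ packets of that flow, and only $o(B)$ of them predate the burst. The error terms are in probability as $B\to\infty$.
\end{lemma}

\begin{theorem}\label{thm:lower}
Consider a matching rule without ambient drops. Let $R>C/\Gamma$ if $kh<1$, and let $R>0$ be arbitrary if $kh\ge1$. There is $\eta>0$ such that, for each large $B$, a fixed schedule of $B+1$ mice and $O(B\ln B)$ packets from $k$ flows has the following effect. With probability tending to one, the last mouse leaves at least $\eta B$ time units later than it would on a private link of rate $R$.

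Hence the supremum of the guaranteed rates is exactly $C/\Gamma$ if $kh<1$, and no positive rate is guaranteed if $kh\ge1$.
\end{theorem}

{\bf Remark:} The schedule is fixed in advance. So observing the buffer, which Theorem~\ref{thm:upper} allows, does not help a coalition to lower the guaranteed rate.

\section{Limits of Stateless Protection}\label{sec:limits}

\subsection{Pairwise Matching}

For $m$-CHOKe, $mh$ tends to the root $0.5671\ldots$ of $\exp(-y)=y$ as $m\to\infty$. Each flow that is to be withstood thus costs about $0.57$ buffer reads per arrival. The same reads can be used better.

In \emph{pairwise matching}, each arrival draws $m\ge3$ distinct buffered packets uniformly, with $b_{\min}\ge m$. Among these packets and the arrival, every packet whose flow occurs at least twice is dropped. The rule keeps no state and never drops a mouse.

Comparing two candidates with each other appears in WARD~\cite{ward} (see the account in~\cite{manzoor}), and the square-root gain from counting collisions is familiar from distribution testing~\cite{collision}. What we add is a guarantee against arbitrary rate variation.

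\begin{theorem}\label{thm:pair}
For $k<(m-1)^2$, pairwise matching guarantees every rate below $C(1-\bar h)$ against $k$ flows, where
\[
\bar h=\frac{1+\sqrt{1+4km/(m-1)}}{2m}<1 .
\]
\end{theorem}

\begin{proof}
Fix the coalition and let $z=\sum_iz_i(s,\cdot)$ and $N=\sum_iN_i(s,\cdot)$. Only a coalition arrival can increase $N$. Suppose such an arrival finds $x_i=z_i/b$ and $x=\sum_ix_i$.

A candidate counted in $z_i$ is dropped if another candidate is also counted in $z_i$. Up to a uniform $o(1)$, the expected number of removals from $z$ is therefore at least
\begin{align*}
m\sum_ix_i\big(1-(1-x_i)^{m-1}\big)
&\ge\sum_i\frac{m(m-1)x_i^2}{1+(m-1)x_i}\\
&\ge\frac{m(m-1)x^2}{k+(m-1)x}.
\end{align*}
The first step uses $(1-x_i)^{m-1}\le1/(1+(m-1)x_i)$, and the second is the Cauchy--Schwarz inequality. The last expression increases with $x$ and equals $1$ at $x=\bar h$. At $x=1$ it exceeds $1$ exactly when $k<(m-1)^2$.

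Fix $g\in(\bar h,1)$. When $z>gb$ and $b$ is large, the change in $N$ at a coalition arrival lies in $[-m,1]$, and its mean is at most a negative constant. The proof of Lemma~\ref{lem:drift} then gives \eqref{eq:star} for the whole coalition treated as one flow. Sec.~\ref{sec:check} and the proof of Theorem~\ref{thm:upper} use only \eqref{eq:star} and FIFO order. They apply with one flow and threshold $\bar h$, for which \eqref{eq:gamma} equals $1/(1-\bar h)$.
\end{proof}

\subsection{A Limit for All Test-Based Schemes}

Call a scheme \emph{test-based} if it learns about flows only by asking whether two packets that have arrived belong to the same flow. It may be randomized, have unlimited memory, drop any packet and transmit in any order. All the rules named above are test-based. Schemes that hash or sort flow identifiers are not. The next bound is in the spirit of lower bounds for sorting with equality comparisons~\cite{equality}.

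\begin{theorem}\label{thm:converse}
Let $n$ packets arrive at fixed times in $[0,\tau]$. Independently, each is a mouse with probability $\pi\in(0,1)$, and otherwise belongs to a uniformly chosen one of $k$ flows. Suppose a test-based scheme makes at most $\kappa n$ tests in expectation by time $\tau$. Then the expected number of mice transmitted by time $\tau$ is at most
\[
\pi n\cdot\frac1{1-\pi}\left(\frac{C\tau}{n}+\frac{4\kappa}{k+1}\right).
\]
\end{theorem}

\begin{proof}
Fix a packet $j$, the flows of all other packets, and the random bits of the scheme. Consider the run up to time $\tau$ in which $j$ is a mouse. Let $I_j$ indicate that $j$ is transmitted in this run. Let $d_j$ be the number of distinct coalition flows against whose packets $j$ is tested.

If $j$ belongs instead to one of the other $k-d_j$ coalition flows, every answer is unchanged, and so is the run. If $j$ belongs to the $l$th flow against which it was tested, the run is unchanged until that test is made. In that case $j$ takes part in at least $l$ tests.

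Hence, given that $j$ is a coalition packet, it is transmitted with probability at least $I_j(1-d_j/k)\ge I_j-d_j/k$. Its expected number of tests is at least
\[
\frac{1+\dots+d_j+(k-d_j)d_j}{k}\ge\frac{d_j}{k}\cdot\frac{k+1}{2}.
\]
At most $C\tau$ packets are transmitted, and each test involves two packets. Taking expectations and summing over $j$,
\begin{align*}
(1-\pi)\sum_j\mathbb E[I_j-d_j/k]&\le C\tau,\\
(1-\pi)\frac{k+1}2\sum_j\mathbb E[d_j/k]&\le2\kappa n.
\end{align*}
The expected number of transmitted mice is $\pi\sum_j\mathbb E[I_j]$, and the claim follows.
\end{proof}

Say that a scheme \emph{withstands} $k$ flows if, without ambient drops, it never drops a mouse and guarantees some positive rate against $k$ flows.

\begin{corollary}\label{cor:res}
\leavevmode
\begin{enumerate}
\item[(a)] A matching rule withstands $k$ flows if and only if $k<1/h$. For $m$-CHOKe, $1/h=(1.763\ldots+o(1))m$.
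\item[(b)] No test-based scheme that makes at most $\kappa$ tests per arrival withstands $k\ge4\kappa$ flows.
\item[(c)] Consider test-based schemes that, at each arrival, read $m\ge3$ buffered packets and make tests only among these and the arrival. The largest number of flows that such a scheme can withstand is at least $(m-1)^2-1$ and less than $2m(m+1)$.
\end{enumerate}
\end{corollary}

\section{Evaluation}\label{sec:eval}

The values in this section are computed from the formulas above. They describe large backlogs, where the logarithmic latency is negligible.

\begin{table}[h]\centering
\caption{Guaranteed rate of $m$-CHOKe, in percent of $C$}\label{tab:rates}
\begin{tabular}{cc|rrrrrr}\hline
$m$ & $h$ & $k=1$ & 2 & 3 & 4 & 6 & 8\\ \hline
1 & 0.500 & 50.0 & 0 & 0 & 0 & 0 & 0\\
2 & 0.268 & 73.2 & 40.2 & 9.3 & 0 & 0 & 0\\
4 & 0.138 & 86.2 & 70.5 & 53.4 & 35.7 & 6.5 & 0\\
8 & 0.070 & 93.0 & 85.5 & 77.6 & 69.2 & 51.5 & 33.6\\ \hline
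\end{tabular}
\end{table}

Table~\ref{tab:rates} shows that plain CHOKe gives no guarantee against two flows. A second candidate, on the other hand, guarantees $73.2\%$ against one arbitrary flow. This slightly exceeds the $73.1\%$ that plain CHOKe assures in the steady state.

For gCHOKe with at least two trials, $(3-\sqrt5)/2<h<1/2$. It therefore withstands two flows but never three. As the number of trials grows, its guaranteed rate against two flows tends to $14.6\%$.

Pairwise matching pays off for larger coalitions. With $m=k=8$, it guarantees at least $55.4\%$, against $33.6\%$ for $8$-CHOKe. With $m=16$, it withstands $224$ flows, whereas $16$-CHOKe withstands $28$.

\section{Conclusion}\label{sec:conclusion}

Matching rules provide a guarantee of the kind associated with fair queueing. It holds at packet level, without equilibrium, and against fewer than $1/h$ adaptive colluding flows. Its exact value is $C/\Gamma$, and a simple relay attains the worst case. Among test-based schemes with $m$ reads per arrival, the number of flows that can be withstood grows as $m^2$, and a stateless rule attains this order.

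The guarantee covers the admitted protected traffic as a whole. It does not bound the losses that a large responsive flow suffers from its own matches, and pairwise matching makes such losses more frequent. The worst case also uses bursty protected traffic and unlimited peak rates. The exact guarantee under a peak-rate limit, and the best constant in Corollary~\ref{cor:res}(c), remain open.

\appendix

\subsection*{Proof of Lemma~\ref{lem:drift}}
\begin{proof}
Only arrivals of flow $i$ change $N_i(s,\cdot)$, and the change $\xi$ lies in $[-M,1]$. Suppose such an arrival finds $z_i(s,\cdot)=z>gb$. The flow's buffer share $x$ is at least $z/b>g$. Conditionally on the past,
\[
\mathbb E[\xi]\le p(x)-q(x)\,z/b+o(1)\le f(g)+o(1).
\]
Put $\gamma=-f(g)/2>0$, and choose $b_1\ge\max(1,b_{\min})$ so that $\mathbb E[\xi]\le-\gamma$ whenever $b\ge b_1$. Hoeffding's lemma~\cite{hoeffding} gives
\[
\mathbb E[\exp(\theta\xi)]\le\exp\big(-\theta\gamma+\theta^2(M+1)^2/8\big)=1
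\]
for $\theta=8\gamma/(M+1)^2$.

Fix arrival numbers $j_0\le j$, and let $i$ be the flow of arrival $j$. Count only the packets of flow $i$ with arrival number at least $j_0$. Add up the changes $\xi$ from arrival $j$ onwards, stopping just before the first arrival of flow $i$ that finds $b<b_1$ or $z\le gb$.

The exponential of $\theta$ times this running sum is a nonnegative supermartingale starting at $1$. By the maximal inequality, the sum ever exceeds $\theta^{-1}\ln(2j^3/\delta)$ with probability at most $\delta/(2j^3)$. The total over all $j_0\le j$ is $\sum_j\delta/(2j^2)<\delta$.

Suppose none of these exceptional events occurs, and let $c=c_i(s,v)$. There is nothing to prove if $c=v$. Otherwise, event $c+1$ raises $N_i(s,\cdot)$ by at most one. Every event in $(c+1,v]$ finds $z>gb$ and $b\ge b_1$. If flow $i$ has an arrival in this interval, let $j\le n$ be the first one, and let $j_0$ be the first arrival of any flow after event $s$. The bound for $(j_0,j)$ gives \eqref{eq:star}.
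\end{proof}

\subsection*{Proof of Lemma~\ref{lem:w}}
\begin{proof}
For $k=1$, we have $w_j=0$ for all $j\ge1$, and the claim is immediate. Let $k\ge2$ and $r=g/(1-g)$, so that $(k-1)r<1$. For $j\ge1$, \eqref{eq:w} reads
\[
w_j=r(w_{j-1}+\dots+w_{j-k+1})\ge0 .
\]
Thus $w_1\le w_0$, and $w_{j+1}-w_j=r(w_j-w_{j-k+1})\le0$ by induction. It follows that $w_j\le(k-1)r\,w_{j-k+1}$, so $\Sigma=\sum_{j\ge1}w_j$ is finite. Summing \eqref{eq:w} over $j\ge1$ gives
\[
\Sigma=kg\Sigma+g\binom k2w_0 .
\]
Hence $g\Sigma=\binom k2(gw_0)^2$. Since $gw_0=g/(1-kg)$, the claim follows.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:burst}}
\begin{proof}
The number $Y=yB+o(B)$ of other packets is constant during the burst, so matching is on for large $B$. Let $Z$ be the backlog of flow $i$. Each arrival changes $Z$ by a bounded amount with conditional mean $f(Z/(Z+Y))+o(1)$.

Fix $\zeta\in(0,\lambda)$ and consider the band $[(\lambda-\zeta)Y,(\lambda+\zeta)Y]$. For some $\gamma>0$ and all large $B$, the mean is at least $\gamma$ below the band and at most $-\gamma$ above it.

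By the Azuma--Hoeffding inequality and a union bound, with probability tending to one, all partial sums of the centered changes are at most $B^{2/3}$ in absolute value. On this event, $Z$ stays $O(B)$ and enters the band within $O(B)$ arrivals. Afterwards it never strays from the band by more than $2B^{2/3}+M$. As $\zeta$ is arbitrary, the burst ends with $Z=\lambda Y+o(B)$.

While $Z=O(B)$, each arrival removes a given old packet with conditional probability at least $\gamma'/B$, for a constant $\gamma'>0$. The probability that this bound on $Z$ persists and the packet survives is at most $(1-\gamma'/B)^{B\ln B}\to0$. By Markov's inequality, only $o(B)$ old packets remain.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Fix integers $P\ge k$ and $Q\ge0$, with $Q=0$ if $k=1$ or $kh\ge1$. Set $y_j=0$ for $j\le0$, and
\[
y_j=\begin{cases}
\lambda(1+y_{j-1}+\dots+y_{j-k+1}),&1\le j\le P,\\
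\lambda(y_{j-1}+\dots+y_{j-k+1}),&P<j\le P+Q.
\end{cases}
\]
The schedule begins with $B$ mice at time $0$. The $k$ flows then send $P+Q$ bursts in cyclic order. The first $P$ bursts are sent at time $0$. Burst $j>P$ is sent at time
\[
\tau_j=(B/C)\,(1+y_{P-k+1}+\dots+y_{j-k}).
\]
One further mouse arrives immediately after the last burst, at a time we call $\tau^*$.

\emph{Contents of the buffer.} We claim that, after burst $j$ and up to $o(B)$ packets, the buffer consists of the mice (if $j\le P$) followed by blocks $j-k+1,\dots,j$. Here block $l$ consists of $y_lB+o(B)$ packets from burst $l$.

For $j\le P$ this follows by induction from Lemma~\ref{lem:burst}, since burst $j$ replaces block $j-k$. For $j>P$, the link has been busy until $\tau_j$. Up to $o(B)$ packets, it has transmitted the mice and the blocks $P-k+1,\dots,j-k$. The remaining $k-1$ blocks belong to the flows other than the sender of burst $j$. Lemma~\ref{lem:burst} again gives the claim.

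\emph{Delay of the last mouse.} By the claim, it is transmitted at time $GB/C+o(B)$, where
\[
G=1+y_{P-k+1}+\dots+y_{P+Q}.
\]
On the private link it finishes at $\max(\tau^*,B/R)+1/R$. Since $GB/C-\tau^*\ge y_{P+Q}B/C$, the difference is at least a positive multiple of $B$ whenever $G>C/R$.

\emph{Choice of $P$ and $Q$.} The sequence $y_1,\dots,y_P$ is nondecreasing, by induction. A finite limit $y$ as $P\to\infty$ would satisfy $y=\lambda(1+(k-1)y)$.

If $kh\ge1$, then $(k-1)\lambda\ge1$ and there is no nonnegative solution. Hence $G\to\infty$ as $P\to\infty$.

If $kh<1$, the solution is $a$. The sequence is bounded by $a$ and so converges to it. Take the weights \eqref{eq:w} with $g=h$, for which $a=hw_0$. Then $y_{P+j}\to hw_j$ for each fixed $j$ with $-k<j\le Q$. Thus
\[
G\to1+ka+h\sum_{j=1}^Qw_j\qquad(P\to\infty).
\]
By Lemma~\ref{lem:w}, the right side equals $\Gamma$ if $k=1$, and tends to $\Gamma$ as $Q\to\infty$ if $k\ge2$.

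In each case we can fix $P$ and $Q$ with $G>C/R$. The latency allowed by Definition~\ref{def:gr} for $\delta=1/2$ is $O(\ln B)$, so rate $R$ is not guaranteed. Theorem~\ref{thm:upper} supplies the other half of the final statement.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:res}}
\begin{proof}
Part (a) combines Theorems~\ref{thm:upper} and~\ref{thm:lower} with the limit of $mh$ noted in Sec.~\ref{sec:limits}.

For (b), suppose that a scheme never drops a mouse and guarantees rate $R>0$. In Theorem~\ref{thm:converse}, let packets arrive evenly at rate $x>R$ and take $\pi=R/(2x)$. The mice have mean rate $R/2$. By the law of large numbers, their largest delay on the private link during $[0,\tau]$ is $o(\tau)$. Applying the guarantee with $\delta=1/\tau$, the expected number of mice transmitted by time $\tau$ is $(1-o(1))\pi n$. Theorem~\ref{thm:converse} then gives
\[
1-\frac{R}{2x}\le\frac Cx+\frac{4\kappa}{k+1}.
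\]
Letting $x\to\infty$ yields $k+1\le4\kappa$.

Part (c) follows from Theorem~\ref{thm:pair}, and from (b) with $\kappa=\binom{m+1}2$.
\end{proof}

\end{document}
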